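# Interference-Free Predictive Coding in Nonlinear Networks with Batches Larger than the Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive coding (PC) trains a network by inferring its activities and then fitting each layer to its own prediction errors. Oliviers, Lominadze and Bogacz proved that a rescaled PC update moves every prediction straight towards its target. Their theorem needs a linear network, a batch no larger than the narrowest input or hidden layer, and an infinitesimal update. We go past all three conditions. First, we add a correction stage to inference and show that PC then converges to the best target alignment available to any weight update, for nonlinear networks and any batch size. Second, for randomly initialised ReLU layers of width $n$ with $k$ outputs, this alignment is perfect on arbitrary well-separated batches of up to $n^2/(k\,\mathrm{polylog}\,n)$ samples. At fixed depth, no learning rule can improve this size by more than logarithmic factors. Third, with modified feedback and a paired initialisation, the interference of a full-size update on such a batch falls geometrically with the number of inference steps.

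## 1 Introduction

In predictive coding, activities relax to reduce prediction errors, and each weight matrix then learns from the errors of the layer it feeds [1, 2]. Song et al. [3] linked the efficiency of this procedure to *target alignment*, the cosine between the output error and the change in output caused by learning. Output change in any other direction is called *interference*.

Oliviers, Lominadze and Bogacz [4] showed that interference can be removed entirely in deep linear networks (DLNs). It suffices to multiply each PC update by a matrix computed from that layer's input activities. The result holds after any number of inference steps, as long as the batch fits within every input and hidden layer. They leave nonlinear networks as an open problem, and they show that their cancellation cannot work for larger batches.

However, a layer of $n$ neurons has about $n^2$ weights. This paper shows that PC can use almost all of that freedom in a nonlinear network. We keep the form of the weight update in [4] and change the errors that inference supplies to it.

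### Summary of contributions

- We extend the theorem of [4] to nonlinear networks and every batch size. Alignment converges to the optimum over all weight updates, and is perfect whenever any update can make it so (Theorems 1 and 2).
- For random ReLU layers, we raise the interference-free batch size from at most $n$ to $n^2/(k\,\mathrm{polylog}\,n)$ and bound the number of inference steps. No input distribution is assumed (Theorem 3).
- We obtain almost perfect alignment at batch sizes of the same order for finite updates, up to learning rate one, after as little as one inference step (Theorem 4).

## 2 Background and Related Work

### 2.1 Deep nonlinear networks

Consider widths $d_0,\dots,d_L$, with $k=d_L$ outputs, weights $W_l$ and an elementwise activation $\phi$. The $B$ samples of a batch are stored as columns. The input is $\hat H_0$, and the feedforward pass is
$$\hat X_l=W_l\hat H_{l-1},\qquad \hat H_l=\phi(\hat X_l),\qquad \hat Y=\hat X_L .$$
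For targets $Y$, the residual is $R=Y-\hat Y$, with columns $r_b$. Batch matrices carry the Frobenius norm and inner product.

We assume that $D_l=\phi'(\hat X_l)$ exists for each hidden layer. The effect of layer $l$ on the output is the linear map $J_l$ defined by
$$J_L Z=Z,\qquad J_lZ=J_{l+1}\big(W_{l+1}(D_l\odot Z)\big).\tag{1}$$
It acts on column $b$ through a matrix $J_{l,b}$, and its adjoint is $J_l^*$. Writing dots for derivatives in learning time,
$$\dot{\hat Y}=\sum_{l=1}^LJ_l\big(\dot W_l\hat H_{l-1}\big).\tag{2}$$
Let $\mathcal T$ be the space of all output changes of this form, and let $\Pi$ be the orthogonal projection onto $\mathcal T$.

### 2.2 Learning with predictive coding

We use the energy of [2],
$$E=\tfrac12\sum_{l=1}^L\|\mathcal E_l\|^2,\qquad \mathcal E_l=X_l-W_lH_{l-1},\tag{3}$$
where $H_0=\hat H_0$, $H_l=\phi(X_l)$, and $X_L$ is clamped to $Y$. Inference lowers $E$ by changing the hidden activities. It can also treat the hidden errors as its variables and recover the activities in a forward sweep [5]. The nonlinear autoencoders of [4] are trained in this way.

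### 2.3 Target alignment of learning

We measure the alignment of a batch by the cosine between $R$ and $\dot{\hat Y}$. No update can exceed $\|\Pi R\|/\|R\|$, and $\dot{\hat Y}=\Pi R$ attains this value. We call learning *interference-free* if $\dot{\hat Y}=R$, which gives alignment one on every sample.

Theorems 2 and 3 of [4] concern DLNs in which $\hat H_{l-1}$ and $H_{l-1}$ have rank $B$ for every $l$. They show that multiplying the mean PC update by $A_l=(\frac1B\hat H_{l-1}H_{l-1}^\top)^+$ gives $\dot{\hat Y}=R$. Under these rank conditions $A_l=B(H_{l-1}^\top)^+\hat H_{l-1}^+$, so their update is
$$\dot W_l=\mathcal E_l\hat H_{l-1}^+ .\tag{4}$$

Earlier, Alonso et al. [6] used a normalised PC update that makes a nonlinear network reproduce the inferred activities of one sample. The output change $\Pi R$ is that of the natural gradient [7]. This method has an exact form in DLNs [8], and the related Gauss–Newton step has been connected to target propagation [9]. The rules below invert only the activity covariance of a single layer.

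### 2.4 Batches larger than the width

Networks of width near $\sqrt B$ can fit $B$ samples with suitably chosen weights [10, 11]. These existence results do not give the conditioning at random weights that controls inference time.

Conditioning with near-minimal numbers of weights is known for random high-dimensional inputs, in two-layer networks [12] and in deep networks with smooth activations [13]. The bounds that we know for deep ReLU networks need a layer of width at least of order $B$ [14, 15]. Theorem 3 covers ReLU layers of width near $\sqrt{kB}$ and arbitrary separated inputs. Its last step adapts the argument of [16].

Theorem 4 builds on two earlier ideas. Daniely [17] showed that one gradient step can memorise random binary labels of Gaussian inputs. Bubeck et al. [18] used high-degree Hermite polynomials to isolate individual samples.

## 3 Results

### 3.1 Interference comes from errors that the weights cannot learn

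Rescaling alone cannot extend the result of [4] to nonlinear networks. Appendix A gives a ReLU network and a single sample for which no choice of the factors $A_l$ is interference-free. We therefore evaluate the errors with each activation replaced by its tangent at the feedforward pass:
$$\mathcal E_l=(X_l-\hat X_l)-W_l\big(D_{l-1}\odot(X_{l-1}-\hat X_{l-1})\big).\tag{5}$$
The second term is absent for $l=1$. In a DLN these are the errors of (3). We use (5) in Sections 3.1–3.3.

Let $P_l=\hat H_{l-1}^+\hat H_{l-1}$ be the projector onto the row space of $\hat H_{l-1}$. A change in $W_l$ can reproduce the *learnable* part $\mathcal E_lP_l$ of the error, and nothing orthogonal to that row space.

> **Theorem 1 (PC in nonlinear networks).** For any weights, any batch and any hidden activities, the update (4) with errors (5) gives
> $$\dot{\hat Y}=R-\sum_{l=1}^LJ_l\big(\mathcal E_l(I-P_l)\big).$$
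> In particular, learning is interference-free if $\hat H_0,\dots,\hat H_{L-1}$ have rank $B$.

Appendix A contains the proof. The activities may come from any number of steps of any inference procedure. Taking $\phi$ to be the identity recovers Theorems 2 and 3 of [4].

For larger batches the unlearnable errors matter. Put $S_b=\sum_lJ_{l,b}J_{l,b}^\top$, the nonlinear counterpart of the matrix $S$ in [4], and fix any $\sigma\ge\max_b\|S_b\|_{\rm op}$. Suppose that inference minimises the energy of the errors (5), and that $R$ has independent standard normal entries. Appendix A shows that, if $\hat H_{L-1}\ne0$,
$$\frac{\mathbb E\langle R,\dot{\hat Y}\rangle}{\big(\mathbb E\|R\|^2\,\mathbb E\|\dot{\hat Y}\|^2\big)^{1/2}}\le\frac{\sigma\,(d_0+\dots+d_{L-1})}{(B\operatorname{rank}\hat H_{L-1})^{1/2}} .\tag{6}$$
For full-rank layers of width $n$, with depth and $\sigma$ bounded, this mean alignment is $O(\sqrt{n/B})$.

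### 3.2 Correcting the errors for batches of any size

We now append a *correction stage* to inference. As in [5], its variables are the hidden errors. The output remains clamped, which forces $\mathcal E_L=R-\sum_{l<L}J_l\mathcal E_l$.

The stage first replaces each hidden error $\mathcal E_l$ by $\mathcal E_lP_l$. The only unlearnable error left is then $N=\mathcal E_L(I-P_L)$, whose value at this point we call $N^{(0)}$. The stage continues with $T$ steps of
$$\mathcal E_l\leftarrow\mathcal E_l+\sigma^{-1}(J_l^*N)P_l,\qquad l=1,\dots,L-1,\tag{7}$$
recomputing $N$ after each. This is projected gradient descent on $\frac12\|N\|^2$, and each step takes one backward and one forward sweep. Its speed is set by the positive semidefinite operator
$$KU=\sum_{l=1}^LJ_l\big((J_l^*U)P_l\big).$$

> **Theorem 2 (PC with any batch size).** Suppose $\mathcal T\neq\{0\}$, and let $\mu$ be the smallest positive eigenvalue of $K$. From any hidden activities, $T$ correction steps followed by the update (4) give
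> $$\|\dot{\hat Y}-\Pi R\|\le(1-\mu/\sigma)^T\,\|N^{(0)}\| .$$
> If $\hat H_{L-1}$ has rank $B$, then $\dot{\hat Y}=R$ for every $T\ge0$, whatever the other widths.

The proof, in Appendix B, reduces (7) to the classical Richardson iteration. The theorem leaves two questions: for which batches is $\Pi R=R$, and how small is $\mu$? The next section answers both for ReLU networks.

### 3.3 ReLU networks are interference-free for batches almost quadratic in the width

Let $\phi(x)=\max(x,0)$, $L\ge3$ and $d_{L-2}=d_{L-1}=n\ge3$. The top three weight matrices have independent entries, distributed as $\mathcal N(0,2/d_{l-1})$ in $W_l$. Any lower layers are fixed and arbitrary, so they may be pre-trained.

Let $v_b$ be the columns of $\hat H_{L-3}$, which are the inputs when $L=3$. For $0<\delta\le1$, we call the batch *$\delta$-separated* if
$$\tfrac12\le\frac{\|v_b\|}{\sqrt{d_{L-3}}}\le2,\qquad|\cos\angle(v_b,v_j)|\le1-\delta\quad(b\ne j).$$
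We write $\kappa=(\log n)/\delta$.

> **Theorem 3 (Interference-free PC for near-quadratic batches).** There is an absolute constant $c>0$ with the following property. Fix any $\delta$-separated batch with
> $$n\le B\le\frac{c\,n^2}{k\,\kappa^5}.$$
> With probability at least $1-1/n$ over the weights, $K\succeq \frac{c\,n}{B\kappa^4}I$. On this event, for all targets, all initial hidden activities and all $T$, the procedure of Theorem 2 satisfies
> $$\|\dot{\hat Y}-R\|\le\exp\Big(-\frac{c\,n\,T}{\sigma B\kappa^4}\Big)\|N^{(0)}\| .$$
> In particular, $\dot{\hat y}_b=r_b$ for every sample at the equilibrium of the correction stage.

Appendices C and D contain the proof. The key step shows that one random ReLU layer gives every sample a diagonal entry of $P_{L-1}$ of order at least $n/(B\kappa^3)$. This needs no assumption on the input dimension or covariance.

The theorem also applies to fully random networks of fixed depth and hidden width $n$, with separated inputs of norm $\sqrt{d_0}$. By Lemma 2(i), for large $n$ each lower layer nearly preserves the normalised activity norms and divides $\delta$ by at most four. The standard bound on the norm of a Gaussian matrix then lets $\sigma$ depend on $L$ alone. Reducing the interference by a factor $\varepsilon$ takes $(B/n)\,\mathrm{polylog}(n)\log(1/\varepsilon)$ steps.

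The batch size is close to optimal. If all widths are at most $n$, then $\dim\mathcal T\le Ln^2$. For $B>Ln^2/k$, the space $\mathcal T$ is a proper subspace, so for almost every target no learning rule is interference-free.

### 3.4 Target alignment with finite updates and few inference steps

We now return to the nonlinear errors (3), with no linearisation. For a learning rate $0<\eta\le1$, we clamp the output to $\hat Y+\eta R$, run inference, and apply the finite normalised update [6]
$$\Delta W_l=\mathcal E_lH_{l-1}^+ .\tag{8}$$

The network is that of Section 3.3, with $n$ even and a *paired* initialisation of layer $L-1$ [19]. The two neurons of a pair share their incoming weights and have opposite outgoing weights, and different pairs are independent. Thus $\hat Y=0$ and $R=Y$.

Inference uses a variant of (7) in layer $L-1$. The projector is regularised, and the derivative of the activation is replaced by an oscillating function of each neuron's own input:
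$$\Gamma=\hat H_{L-2}^\top\big(\hat H_{L-2}\hat H_{L-2}^\top+BI\big)^{-1}\hat H_{L-2},\qquad \Psi_{ib}=\sin\frac{\omega\,(\hat X_{L-1})_{ib}}{\|h_b\|}.\tag{9}$$
Here $h_b$ is column $b$ of $\sqrt{2/n}\,\hat H_{L-2}$, and $\omega=C_0\kappa^2$.

Choose $T$ disjoint groups of $m=\lfloor n/(2T)\rfloor$ pairs, and start the hidden activities at their feedforward values. At step $t$, add to the rows of $X_{L-1}$ in group $t$ the corresponding rows of
$$\gamma\,\big[\Psi\odot(W_L^\top\mathcal E_L)\big]\operatorname{diag}(\Gamma)^{-1}\Gamma,\qquad\gamma=\frac{n}{4mF_0(\omega)}.\tag{10}$$
In this expression $\mathcal E_L$ is the current output error, and $F_0(\omega)=\mathbb E[1_{z>0}\sin\omega z]$ for standard normal $z$. The factor $1/\Gamma_{bb}$ plays the role of the activity-dependent learning rate in [4].

> **Theorem 4 (PC with a finite update).** There are absolute constants $C_0$ and $C$ with the following property. Fix a $\delta$-separated batch with $B\ge n$, targets with $\|y_b\|\le\sqrt k$, a rate $0<\eta\le1$, and $T\ge1$ such that
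> $$q:=C\,T\kappa^9\,\frac{\sqrt{kB}}{n}\le1 .$$
> With probability at least $1-1/n$ over the weights, $T$ inference steps (10) and one update (8) give
> $$\|\Delta\hat Y-\eta R\|\le q^T\,\eta\,\sqrt B\,\max_b\|r_b\| .$$
> If the targets have equal nonzero norms, the cosine between $\Delta\hat Y$ and $R$ is at least $\sqrt{1-q^{2T}}$.

Appendix E contains the proof. For fixed $\delta$, a single inference step gives alignment tending to one whenever $kB=o(n^2/\log^{18}n)$. With $\eta=1$, the resulting update fits the batch with vanishing relative error.

> **Takeaway: How large can an interference-free batch be?**
> - **Any weights.** Corrected PC reaches the best alignment that the network permits.
> - **Random ReLU layers.** This alignment is perfect up to about width squared divided by the number of outputs.

## 4 Conclusion and Future directions

The width restriction in [4] arises because every layer must learn an arbitrary error on every sample. Inference can instead choose errors that the layers are able to learn. With that change the guarantee extends to nonlinear networks. In random ReLU networks, the limit on the batch is then set by the number of weights in a layer, up to logarithmic factors.

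### 4.1 Limitations and future directions

Our rules modify standard inference, and Section 3.1 shows why some change is needed. Like those of [4], they use a covariance matrix per layer and so are not local to individual synapses. Beyond the width, our alignment guarantees are exact at equilibrium and approximate for finite $T$.

Theorems 3 and 4 assume random top layers, and do not describe training across successive batches or generalisation. In Theorem 4 only the top two layers learn, and the oscillating feedback is not proposed as a biological mechanism. The constants and powers of $\kappa$ are not optimised, and we report no experiments.

# Appendix

## A Proof of Theorem 1: interference in nonlinear networks

We adapt the telescoping argument of [4]. Put $Z_l=X_l-\hat X_l$, so that $Z_L=R$. Equations (1) and (5) give $J_1\mathcal E_1=J_1Z_1$ and $J_l\mathcal E_l=J_lZ_l-J_{l-1}Z_{l-1}$ for $l\ge2$. Summing,
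$$\sum_{l=1}^LJ_l\mathcal E_l=R .\tag{11}$$
Substituting (4) into (2) gives $\dot{\hat Y}=\sum_lJ_l(\mathcal E_lP_l)$, and (11) turns this into the stated identity. If $\hat H_{l-1}$ has rank $B$, then $P_l=I$. ∎

**Rescaling alone fails.** Take a ReLU network with $L=2$, input $1$, $W_1=(1,-1,-1)^\top$, $W_2=I$ and $y=(1,-1,3)^\top$. Then $r=(0,-1,3)^\top$. The energy (3) separates over the three coordinates, and its unique global minimiser is $x_1=(1,-1,1)^\top$. The errors there are $\epsilon_1=(0,0,2)^\top$ and $\epsilon_2=(0,-1,2)^\top$.

For any factor $A_l$, the update $\dot W_l$ is $\epsilon_l$ times a row vector. Since $D_1\odot\epsilon_1=0$, equation (2) makes $\dot{\hat y}$ a multiple of $\epsilon_2$, which is not parallel to $r$.

**Proof of (6).** Minimising the energy means finding the errors of least norm that satisfy (11). They are $\epsilon_{l,b}=J_{l,b}^\top S_b^{-1}r_b$. Hence $\dot{\hat Y}=KS^{-1}R$, where $S$ applies $S_b$ to column $b$. The left side of (6) equals $\operatorname{tr}(KS^{-1})/(\sqrt{kB}\,\|KS^{-1}\|_F)$. For the numerator,
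$$\operatorname{tr}(KS^{-1})=\sum_{l,b}(P_l)_{bb}\operatorname{tr}(J_{l,b}J_{l,b}^\top S_b^{-1})\le k\sum_{l=1}^L d_{l-1}.$$
The operator $K$ dominates the projection $U\mapsto UP_L$, whose rank is $k\operatorname{rank}\hat H_{L-1}$. Therefore $\|KS^{-1}\|_F\ge\|K\|_F/\sigma\ge(k\operatorname{rank}\hat H_{L-1})^{1/2}/\sigma$. ∎

## B Proof of Theorem 2: convergence of the correction stage

The map $(Z_l)\mapsto\sum_lJ_l(Z_lP_l)$ has range $\mathcal T$, and $K$ is this map composed with its adjoint. So $K$ has range $\mathcal T$ and kernel $\mathcal T^\perp$. Moreover,
$$\langle U,KU\rangle=\sum_l\|(J_l^*U)P_l\|^2\le\sum_bu_b^\top S_bu_b\le\sigma\|U\|^2 .\tag{12}$$

Step (7) keeps the hidden errors learnable, so Theorem 1 gives $\dot{\hat Y}=R-N$ after every step. If $P_L=I$, then $N=0$, which proves the last claim.

In general, put $M=\Pi N=\Pi R-\dot{\hat Y}$, and define $QU=U(I-P_L)$. Every matrix $UP_L$ belongs to $\mathcal T$. Hence $Q$ maps $\mathcal T$ into itself and fixes $\mathcal T^\perp$ pointwise. Since $QN=N$, we have $M\in\mathcal T_0:=\{U\in\mathcal T:QU=U\}$.

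Because $NP_L=0$, one step changes $\mathcal E_L$ by $-\sigma^{-1}KN=-\sigma^{-1}KM$. It therefore replaces $M$ by $(I-\sigma^{-1}QK)M$. The operator $QK$ maps $\mathcal T_0$ into itself and is self-adjoint there, with quadratic form $\langle U,KU\rangle$. Its eigenvalues on $\mathcal T_0$ thus lie in $[\mu,\sigma]$. Each step multiplies $\|M\|$ by at most $1-\mu/\sigma$, and initially $\|M\|\le\|N^{(0)}\|$. ∎

## C Activities of a random ReLU layer

From here on, $c$ and $C$ are positive absolute constants that may change between lines. The constant $c$ of Theorem 3 and the constant $C$ of Theorem 4 are chosen last. The hypotheses of either theorem then ensure that $kB\le n^2$ and that $n/\kappa^5$ exceeds any required constant. We also use $1\le\log n\le\kappa$.

For standard normal $z$, set $F_0(\nu)=\mathbb E[1_{z>0}\sin\nu z]$ and $F_1(\nu)=\mathbb E[\phi(z)\cos\nu z]$. Integrating by parts once and twice, respectively, and applying the Riemann–Lebesgue lemma gives
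$$\nu F_0(\nu)\to(2\pi)^{-1/2},\qquad\nu^2F_1(\nu)\to-(2\pi)^{-1/2}\qquad(\nu\to\infty).\tag{13}$$
Fix $\nu=\sqrt{80\kappa}$.

**Lemma 1.** *Let $z_1,\dots,z_B$ be jointly Gaussian and standard, with correlations $|\rho_{bj}|\le1-\delta/4$ for $b\ne j$. If $\mathbb E|f(z_j)|\le1$, then*
$$|\mathbb E[f(z_j)e^{\mathrm i\nu z_b}]|\le n^{-10}\qquad(b\ne j).\tag{14}$$
*The matrices $(\mathbb E[1_{z_b>0}1_{z_j>0}])_{bj}$ and $(\mathbb E[\phi(z_b)\phi(z_j)])_{bj}$ have smallest eigenvalues at least $c/\kappa$ and $c/\kappa^2$, respectively.*

*Proof.* Conditioning on $z_j$ bounds the left side of (14) by $e^{-\nu^2(1-\rho_{bj}^2)/2}\le e^{-\nu^2\delta/8}=n^{-10}$.

Let $(f,\psi,F)$ be $(1_{z>0},\sin\nu z,F_0(\nu))$ or $(\phi,\cos\nu z,F_1(\nu))$. By (14), the matrix $(\mathbb E[f(z_j)\psi(z_b)])$ is within $n^{-8}\le|F|/2$ of $FI$ in operator norm. Likewise, $(\mathbb E[\psi(z_j)\psi(z_b)])$ has norm at most $2$. For a unit vector $\alpha$, the Cauchy–Schwarz inequality gives
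$$\frac{|F|}2\le\Big|\mathbb E\Big[\sum_j\alpha_jf(z_j)\sum_b\alpha_b\psi(z_b)\Big]\Big|\le\Big(2\,\mathbb E\Big[\Big(\sum_j\alpha_jf(z_j)\Big)^2\Big]\Big)^{1/2}.$$
The smallest eigenvalue is therefore at least $F^2/8$, and (13) completes the proof. ∎

**Lemma 2.** *With probability at least $1-n^{-2}$ over $W_{L-2}$, the vectors $h_b$ and the matrix $\Gamma$ of (9) satisfy the following.*

*(i) $\frac12\le\|h_b\|\le3$, and $0\le\cos\angle(h_b,h_j)\le1-\delta/4$ for $b\ne j$. Their Gram matrix is entrywise within $\varepsilon=C\sqrt{\log n/n}$ of its mean, and this mean is at least $(c/\kappa^2)I$.*

*(ii) $cn/(B\kappa^3)\le\Gamma_{bb}\le5n/B$ for all $b$.*

*Proof.* Write $(\hat X_{L-2})_{ib}=s_bg_{ib}$, where $s_b=\sqrt{2/d_{L-3}}\,\|v_b\|\in[2^{-1/2},2^{3/2}]$. The rows of $(g_{ib})$ are independent and satisfy the hypothesis of Lemma 1. Define $f_b\in\mathbb R^n$ by $(f_b)_i=\cos(\nu g_{ib})/\sqrt{2n}$. Then
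$$\langle h_b,h_j\rangle=\frac{2s_bs_j}n\sum_i\phi(g_{ib})\phi(g_{ij}),\qquad\langle f_b,h_j\rangle=\frac{s_j}n\sum_i\cos(\nu g_{ib})\phi(g_{ij}).$$
Each is an average of $n$ independent variables with bounded sub-exponential norm. By Bernstein's inequality [21], such an average deviates from its mean by more than $\varepsilon\le1$ with probability at most $2e^{-cn\varepsilon^2}$. So all $2B^2$ averages are within $\varepsilon$ of their means with probability at least $1-n^{-2}$. We work on this event. Note that $\varepsilon\kappa$ is as small as we require.

(i) We have $\mathbb E\|h_b\|^2=s_b^2$. The inequality $\phi(x)\phi(y)\le\phi(\frac{x+y}2)^2$ gives
$$\mathbb E\langle h_b,h_j\rangle\le s_bs_j\frac{1+\rho_{bj}}2\le s_bs_j(1-\delta/2).$$
The entries of $h_b$ are nonnegative and $\delta\ge1/\kappa$, so the bounds on norms and angles follow. Lemma 1 bounds the mean Gram matrix.

(ii) We have $\Gamma_{bb}=h_b^\top\Sigma^{-1}h_b$, where $\Sigma=\sum_jh_jh_j^\top+(2B/n)I$. This gives the upper bound. By (13) and (14), $|\langle f_b,h_b\rangle|\ge c/\kappa$, while $|\langle f_b,h_j\rangle|\le2\varepsilon$ for $j\ne b$. The Cauchy–Schwarz inequality and $B\ge n$ give
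$$\frac1{\Gamma_{bb}}\le\frac{f_b^\top\Sigma f_b}{\langle f_b,h_b\rangle^2}\le1+C\kappa^2\Big(4B\varepsilon^2+\frac Bn\Big)\le\frac{CB\kappa^3}n.\qquad∎$$

## D Proof of Theorem 3: near-quadratic batches

We use the matrix Chernoff bound [20, Remark 5.3]. Let $M_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $\Lambda$, with $\sum_i\mathbb EM_i\succeq\lambda I$. Then $\sum_iM_i\succeq(\lambda/2)I$, except with probability at most $de^{-\lambda/(8\Lambda)}$.

Fix $W_{L-2}$ satisfying Lemma 2, and write $P=P_{L-1}$. Let $\sqrt{2/n}\,a_i$ be column $i$ of $W_L$, so that $a_i\sim\mathcal N(0,I_k)$. Let $G_i$ be the diagonal matrix formed from row $i$ of $D_{L-1}$. Keeping only the term $l=L-1$ in (12) gives
$$K\succeq\frac2n\sum_{i=1}^nM_i,\qquad M_i=1_{\|a_i\|^2\le6k}\;a_ia_i^\top\otimes G_iPG_i .$$
The $M_i$ are independent, with norm at most $6k$.

By rotation invariance, $\mathbb E[1_{\|a_i\|^2\le6k}\,a_ia_i^\top]$ is a multiple of the identity. The multiple is at least $1-\mathbb E\|a_i\|^4/(6k^2)\ge\frac12$.

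Next, $\mathbb E[G_iPG_i]=P\odot\bar G$, where $\bar G_{bj}$ is the probability that neuron $i$ is active on both samples $b$ and $j$. Lemmas 1 and 2(i) give $\bar G\succeq(c/\kappa)I$. The Schur product theorem, $P\succeq\Gamma$ and Lemma 2(ii) then give
$$P\odot\bar G\succeq\frac c\kappa\operatorname{diag}(P)\succeq\frac{cn}{B\kappa^4}I .$$

Since $a_i$ and $G_i$ are independent, we may take $\lambda=cn^2/(B\kappa^4)$. The bound on $B$ ensures $\lambda/(48k)\ge4\log n$, so the Chernoff bound fails with probability at most $kBn^{-4}\le n^{-2}$. Thus $K\succeq(\lambda/n)I$ with overall probability at least $1-2n^{-2}$. On this event, which does not depend on the targets, $\Pi$ is the identity and $\mu\ge\lambda/n$. Theorem 2 completes the proof. ∎

## E Proof of Theorem 4: finite updates

The conditions $q\le1$ and $B\ge n$ imply $T\le\sqrt n$ and make $n/\kappa^{18}$ as large as required. Let $p$ be the least even integer that is at least $100\log n$.

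We use the Marcinkiewicz–Zygmund inequality in the following form. For independent centred variables $V_i$,
$$\Big\|\sum_iV_i\Big\|_{L^p}\le C\sqrt p\,\Big(\sum_i\|V_i\|_{L^p}^2\Big)^{1/2}.\tag{15}$$

Fix $W_{L-2}$ satisfying Lemma 2. The normalised inputs of a neuron in layer $L-1$ are $z_b=\langle w,h_b\rangle/\|h_b\|$, with $w\sim\mathcal N(0,I_n)$. By Lemma 2(i), any $p+1$ of the $h_b$ have a Gram matrix with smallest eigenvalue at least $c/\kappa^2-(p+1)\varepsilon\ge c/(2\kappa^2)$.

It follows that $\operatorname{Var}(\sum_b\alpha_bz_b\mid z_j)\ge c/\kappa^2$ for every nonzero integer vector $\alpha$ with $\alpha_j=0$ and $\|\alpha\|_1\le p$. We choose $C_0$ so that, for all such $\alpha$,
$$\omega^2\operatorname{Var}\Big(\sum_b\alpha_bz_b\,\Big|\,z_j\Big)\ge4p\log n .\tag{16}$$
We may assume $1\le\omega\le n$.

### E.1 Feedback from other samples acts as symmetric noise

**Lemma 3.** *Fix a sample $j$ and $\beta\in\mathbb R^B$. Put $z=z_j$ and $\Delta=\sum_b\beta_b\sin\omega z_b$.*

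*(a) $\|\Delta\|_{L^p}\le C\sqrt p\,\|\beta\|$.*

*(b) If $\|\beta\|\le1/(\omega p)$, then*
$$\big|\mathbb E[\phi(z+\Delta)-\phi(z-\Delta)]-2F_0(\omega)\beta_j\big|\le\big(4|\beta_j|+n^{-5}\big)\|\beta\| .$$

*Proof.* Write $\omega z_b=\omega\rho_bz+\theta_b$, where $|\rho_b|\le1$, the Gaussian vector $\theta$ is independent of $z$, and $\theta_j=0$. For complex $\zeta$, define
$$\Delta(\zeta)=\sum_b\beta_b\sin(\omega\rho_b\zeta+\theta_b),$$
so that $\Delta=\Delta(z)$. Define $\Delta^\circ(\zeta)$ by replacing the $\theta_b$ for $b\ne j$ with independent uniform phases, and put $\Delta^\circ=\Delta^\circ(z)$.

**Moments.** For $|\operatorname{Im}\zeta|\le2/\omega$, the variable $\Delta(\zeta)$ is a combination of the $e^{\pm\mathrm i\theta_b}$ with coefficients of modulus at most $4|\beta_b|$. These moduli sum to at most $8n\|\beta\|$.

Expand a product of $r\le p$ factors, each equal to $\Delta(\zeta)$ or its conjugate. Every nonconstant monomial has mean zero for uniform phases, and mean at most $n^{-2p}$ for the true phases by (16). The two means of the product therefore differ by at most
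$$(8n\|\beta\|)^r\,n^{-2p}\le n^{-p/2}\|\beta\|^r.\tag{17}$$

Applying (15) to the terms with $b\ne j$ gives $\|\Delta^\circ(\zeta)\|_{L^p}\le C\sqrt p\,\|\beta\|$. By (17), the same bound holds for $\Delta(\zeta)$. Averaging over $\zeta=z$ proves (a). The same argument gives this bound for the derivatives in $\zeta$, divided by $\omega$.

Now assume $\|\beta\|\le1/(\omega p)$. Let $\chi$ and $\chi^\circ$ be the characteristic functions of $z+\Delta$ and $z+\Delta^\circ$.

**Low frequencies.** For $0\le\xi\le\omega p$, condition on $z$ and expand $e^{\mathrm i\xi\Delta}$ to order $p-1$. Since $\xi\|\beta\|\le1$, equation (17) and the moment bounds give
$$|\chi(\xi)-\chi^\circ(\xi)|\le e\,n^{-p/2}+2(C\sqrt p)^p/p!\le e^{-p}.$$

**High frequencies.** Let $\mathcal R$ be the rectangle $|\operatorname{Re}\zeta|\le\sqrt p$, $0\le\operatorname{Im}\zeta\le1/\omega$. At each point of $\mathcal R$, the subharmonic function $|\Delta'|^p$ is at most its average over the surrounding disc of radius $1/\omega$. These discs lie in the strip $|\operatorname{Im}\zeta|\le2/\omega$, and their union has area at most $C\sqrt p/\omega$. Hence
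$$\mathbb E\sup_{\mathcal R}|\Delta'|^p\le C\omega\sqrt p\,(C/\sqrt p)^p .$$
By Markov's inequality, $\sup_{\mathcal R}|\Delta'|\le\frac12$ except with probability $e^{-p}$.

Fix phases for which this bound holds. Since $\Delta$ is real on the real axis, $\operatorname{Im}(\zeta+\Delta(\zeta))\ge\frac12\operatorname{Im}\zeta$ on $\mathcal R$. In the integral
$$\int_{\mathbb R}e^{\mathrm i\xi(\zeta+\Delta(\zeta))}e^{-\zeta^2/2}\,d\zeta,$$
replace the bottom side of $\mathcal R$ by its other three sides. For $\xi\ge\omega p$, the first factor has modulus at most $e^{-p/2}$ on the top side. It has modulus at most one on the vertical sides and the remaining real half-lines, where the Gaussian factor contributes at most $Ce^{-p/2}$.

Thus $|\chi(\xi)|\le Ce^{-p/2}$, and the same proof applies to $\chi^\circ$. Combining the two ranges, $|\chi-\chi^\circ|\le Cn^{-50}$ for all $\xi\ge0$.

**Comparison of means.** We have
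$$\phi(x)=\frac x2+\frac1\pi\int_0^\infty\frac{1-\cos\xi x}{\xi^2}\,d\xi .$$
Both $z+\Delta$ and $z+\Delta^\circ$ have mean zero and bounded variance, so $|\operatorname{Re}(\chi-\chi^\circ)|\le C\min(\xi^2,n^{-50})$. Therefore
$$|\mathbb E\phi(z+\Delta)-\mathbb E\phi(z+\Delta^\circ)|\le Cn^{-25}.$$
This is at most $\frac12n^{-5}\|\beta\|$ when $\|\beta\|\ge n^{-10}$.

For smaller $\beta$, use
$$|\phi(z+\Delta)-\phi(z)-1_{z>0}\Delta|\le\|\beta\|_1\,1_{|z|\le\|\beta\|_1},$$
which also holds for $\Delta^\circ$. The right side has mean at most $n^2\|\beta\|^2\le n^{-8}\|\beta\|$. Together with (17) for $r=1$, this again bounds the difference by $\frac12n^{-5}\|\beta\|$. The same conclusion holds with $-\beta$ in place of $\beta$.

**Uniform phases.** Write $\Delta^\circ=\beta_j\sin\omega z+\Xi$. The variable $\Xi$ is symmetric and independent of $z$, with $\mathbb E|\Xi|\le\|\beta\|$. By symmetry,
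$$\mathbb E[\phi(z+\Delta^\circ)-\phi(z-\Delta^\circ)]=\mathbb E\big[\phi(z+\Xi+\beta_j\sin\omega z)-\phi(z+\Xi-\beta_j\sin\omega z)\big].$$
The last bracket differs from $2\beta_j1_{z>0}\sin\omega z$ by at most $2|\beta_j|$. The two agree unless $|z|\le|\Xi|+|\beta_j|$, an event of probability at most $2\|\beta\|$. This proves (b). ∎

### E.2 One inference step contracts the output error

Before step $t$, let $u_b$ be the columns of $\mathcal E_L$, and suppose that $0<\varrho:=\max_b\|u_b\|\le\sqrt k$. (If $\varrho=0$, the step changes nothing.) Untouched pairs contribute zero to the output, so the $u_b$ are independent of the weights of group $t$. We condition on the earlier groups.

Fix a sample $j$ and a pair in group $t$, with outgoing weights $\pm\sqrt{2/n}\,a$, where $a\sim\mathcal N(0,I_k)$. By (10), its contribution to the output on sample $j$ becomes
$$O=\sqrt{2/n}\,\|h_j\|\,a\,[\phi(z+\Delta)-\phi(z-\Delta)],\qquad\beta_b=\gamma\sqrt{2/n}\,\frac{\langle a,u_b\rangle\,\Gamma_{bj}}{\|h_j\|\,\Gamma_{bb}},$$
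in the notation of Lemma 3. The $m$ pairs give independent copies of $O$.

**Size of the feedback.** Equation (13) gives $\gamma\le CT\omega$. Since $0\preceq\Gamma\preceq I$, we have $\sum_b\Gamma_{bj}^2\le\Gamma_{jj}\le5n/B$. Also,
$$\big\|\max_b|\langle a,u_b\rangle|\big\|_{L^{2p}}\le CB^{1/(2p)}\sqrt p\,\varrho\le C\sqrt\kappa\,\varrho .$$
With the lower bound on $\Gamma_{bb}$ from Lemma 2, these estimates give
$$e\,\big\|\,\|\beta\|\,\big\|_{L^{2p}}\le\beta_*:=CT\kappa^{11/2}\frac{\sqrt B}n\,\varrho .$$
Hence $\|\beta\|\le\beta_*$ except with probability $e^{-2p}$. Furthermore, $\omega p\beta_*\le CT\kappa^{17/2}\sqrt{kB}/n\le q\le1$.

**Mean.** Let
$$\Theta(a)=\mathbb E[\phi(z+\Delta)-\phi(z-\Delta)\mid a]-2F_0(\omega)\beta_j.$$
We bound it by Lemma 3(b) when $\|\beta\|\le\beta_*$. Otherwise we use $|\Theta|\le C\sqrt p\,\|\beta\|$, from Lemma 3(a), and Hölder's inequality. This yields
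$$\|\Theta\|_{L^2}\le C\gamma n^{-1/2}\varrho\beta_*+2n^{-5}\beta_* .$$
The term $2F_0(\omega)\beta_j$ contributes $(4m\gamma F_0(\omega)/n)\,u_j=u_j$ to $m\,\mathbb EO$. Since $\|\mathbb E[a\Theta]\|\le\|\Theta\|_{L^2}$ and $m\gamma/n\le C\omega$,
$$\|m\,\mathbb EO-u_j\|\le C\omega\varrho\beta_*+\beta_* .$$

**Fluctuation.** The function $\phi$ is 1-Lipschitz. By Lemma 3(a) and the Cauchy–Schwarz inequality, each coordinate of $O$ has $L^p$ norm at most $Cn^{-1/2}p\beta_*$. By (15) and Markov's inequality, each coordinate of the sum over the $m$ pairs is within $Cp^{3/2}\beta_*$ of its mean, except with probability $e^{-p}$.

Outside an event of probability $kBe^{-p}$, every column of the new output error therefore has norm at most
$$C\big(\omega\varrho+\sqrt k\,p^{3/2}\big)\beta_*\le CT\kappa^{15/2}\frac{\sqrt{kB}}n\,\varrho\le q\varrho .$$

### E.3 The weight update

Initially $\mathcal E_L=\eta R$. Since $q\le1$, the condition $\varrho\le\sqrt k$ persists from step to step. After $T$ steps, every column of $\mathcal E_L$ has norm at most $q^T\eta\max_b\|r_b\|$. The total failure probability is at most $n^{-2}+TkBe^{-p}\le1/n$.

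The errors below layer $L-1$ are zero, so those weights do not change. The rows of $\mathcal E_{L-1}$ lie in the row space of $\Gamma$, which is that of $H_{L-2}=\hat H_{L-2}$. Hence (8) gives $(W_{L-1}+\Delta W_{L-1})H_{L-2}=X_{L-1}$, and the new feedforward pass reproduces the inferred hidden activities. The new output is $W_LH_{L-1}+\mathcal E_LH_{L-1}^+H_{L-1}$. Consequently
$$\eta R-\Delta\hat Y=\mathcal E_L\big(I-H_{L-1}^+H_{L-1}\big),$$
whose norm is at most $\|\mathcal E_L\|$. This is the stated bound.

If the targets have equal norms, the bound reads $\|\Delta\hat Y-\eta R\|\le q^T\|\eta R\|$. The angle between $\Delta\hat Y$ and $R$ is then at most $\arcsin q^T$. ∎
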